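# The Effective Dimension of Monotone Mean-Field Games with Discounted and Average Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard it is to learn a stationary mean-field equilibrium when the usual contraction condition is replaced by Lasry–Lions monotonicity. For finite-state games with strongly convex action costs, the answer is governed by an effective dimension $D$ that does not depend on the number of states. Let $\kappa$ be the strength of the interaction and $\omega$ the discount rate measured against the mixing rate. Then $D=\kappa^2\omega^2$ for monotone couplings, $D=\kappa\omega^2$ for couplings with a convex potential, and $D=0$ under the average cost. We prove that the set of equilibria has dimension $O(D)$. We then give an algorithm that learns an $\varepsilon$-equilibrium with $\varepsilon^{-O(1+D)}$ simulator calls, times a fixed polynomial in the number of states and the dimension of the actions. For large $D$, both the dimension and the exponent are optimal up to absolute factors.

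## 1. Introduction

This paper studies the number of simulator calls needed to learn a stationary equilibrium of a discrete-time mean-field game with strong interaction. Mean-field games go back to Huang et al. (2006) and Lasry and Lions (2007). In the stationary version (Weintraub et al., 2008), an equilibrium is a policy that is optimal against its own invariant distribution.

Anahtarci, Kariksiz and Saldi (2023) learn such a policy for finite state spaces, convex action sets and strongly convex $Q$-functions. They treat the discounted and average costs in parallel. In both cases they assume that the interaction is weak enough for the mean-field equilibrium (MFE) operator to be a contraction.

The classical alternative to weak interaction is the monotonicity condition of Lasry and Lions, and under it the two criteria differ. With the average cost, the invariant distribution both describes the population and weighs the agent's costs, so monotonicity gives uniqueness. With the discounted cost, two different measures play these roles. Our question is what monotonicity still provides in that case, and how the answer depends on the discount factor.

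Finite-sample guarantees for stationary games mostly rest on a contraction (Guo et al., 2019; Yardim et al., 2023; Akbaş et al., 2026). Other results use special structure, such as a scalar interaction (Light, 2025). Monotonicity has been used for finite horizons (Perrin et al., 2020), for populations described by a discounted occupation measure (Geist et al., 2022), and for ergodic costs (Gomes et al., 2010; Bai et al., 2026). In diffusion models, stationary discounted equilibria of monotone games are unique for small discount rates (Cardaliaguet and Porretta, 2019) and in the setting of Höfer (2026). Monotone stationary discounted games on finite spaces serve as benchmarks (Magnino et al., 2026), but we know of no polynomial learning guarantee for them at arbitrary interaction strength and accuracy. Without structure the problem is PPAD-complete (Yardim et al., 2024). For general Lipschitz fixed-point problems, the exponent of $1/\varepsilon$ is proportional to the number of variables (Hirsch et al., 1989; Chen and Teng, 2007).

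We show that monotonicity replaces the number of states in this exponent by the number $D$ defined in (1). The set of equilibria has dimension at most $CD$, where $C$ is an absolute constant (Theorem 5). An $\varepsilon$-equilibrium can be learned by running the simulator at $O(\varepsilon^{-CD}\log(1/\varepsilon))$ state-measures, uniformly in the state and action spaces (Theorem 8 and Corollary 9). Thus the sample complexity is polynomial at every fixed interaction strength and mixing rate. Conversely, there are games that require an exponent proportional to $D$ (Theorem 10). Without monotonicity, the dimension of the equilibrium set can be proportional to the number of states at bounded interaction strength (Remark 2).

Our class of games does not contain that of Anahtarci et al. (2023). As is usual with monotonicity, the population enters through a separable cost and not through the dynamics. The learner knows its own action cost, while the coupling and the dynamics are unknown. We determine only the exponents, and the leading constants are large.

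The proof combines two facts. By the little Grothendieck theorem, a best response depends on a cost vector locally through a weighted $l_2$-norm. In every such norm, a monotone Lipschitz coupling maps balls to sets of bounded Gaussian width. For gradients, this second fact is related to the complexity bounds of Kakade et al. (2008). Sudakov's inequality then gives a covering that we iterate over scales, as Mallet-Paret (1976) and Mañé (1981) did for attractors. The loss of uniqueness under discounting has precedents in optimal growth (Rockafellar, 1976; Boldrin and Montrucchio, 1986).

Section 2 describes the model. Section 3 studies the MFE operator, and Section 4 bounds the dimension of its fixed points. Section 5 treats the finite-agent game. Section 6 gives the learning algorithm, Section 7 gives the lower bounds, and Section 8 concludes. Three cited theorems are stated in the Appendix.

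**Notation.** We write $\mathcal P(\mathsf X)$ for the probability distributions on a finite set $\mathsf X$, and $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$. Matrices act on functions from the left and on measures from the right. The Euclidean norm is $\|\cdot\|$, and $\|f\|_\nu^2=\sum_x\nu(x)f(x)^2$ for $\nu\in\mathcal P(\mathsf X)$. Dimension means upper box-counting dimension. The letter $C$ denotes absolute constants. The letter $C_0$ denotes constants that depend only on the parameters $\kappa$ and $\alpha$ introduced below. Both may change from line to line.

## 2. Monotone mean-field games and their equilibria

The state space $\mathsf X$ is finite. The action space $\mathsf A\subset\mathbb R^d$ is compact and convex, with non-empty interior. Facing a state-measure $\mu$, an agent in state $x$ who takes action $a$ moves according to $p(\cdot|x,a)$ and pays
$$c(x,a,\mu)=\ell(x,a)+g(x,\mu).$$
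We write $g(\mu)$ for the vector $g(\cdot,\mu)$.

**Assumption 1.**

(a) The kernel $p$ is affine in $a$, and $\|p(\cdot|x,a)-p(\cdot|x,b)\|_1\le K\|a-b\|$.

(b) There is a measure $\lambda$ of mass $\alpha\in(0,1)$ such that $p(\cdot|x,a)\ge\lambda$ for all $x,a$.

(c) Each $\ell(x,\cdot)$ is continuous and $\rho$-strongly convex.

(d) The map $g$ is defined on $\mathbb R^{\mathsf X}$, and for all $\mu,\mu'\in\mathbb R^{\mathsf X}$,
$$\|g(\mu)-g(\mu')\|_\infty\le L\|\mu-\mu'\|_1,\qquad \langle g(\mu)-g(\mu'),\mu-\mu'\rangle\ge0 .$$

We call such a game *monotone*. We call it *potential* if, in addition, $g$ is the gradient of a convex function.

Part (b) is the minorization condition that Anahtarci et al. (2023) use for the average cost. They also require $c+\beta\langle v,p\rangle$ to be strongly convex in $a$ whenever $\|v\|_\infty\le\|c\|_\infty/(1-\beta)$. A fixed model meets this requirement for every discount factor $\beta$ only if $p$ is affine in $a$, which explains (a) and (c). The values of $g$ outside $\mathcal P(\mathsf X)$ are used only in the analysis.

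**Example 1.** A pairwise interaction $g(\mu)=M\mu$ is monotone when $M+M^\top\succeq0$, with $L=\max_{x,y}|M_{xy}|$. It is potential when $M$ is also symmetric. This covers crowd aversion, $g(x,\mu)=\mu(x)$. It also covers the coupling in the industry example of Anahtarci et al. (2023), which is a positive multiple of $x\sum_y y\,\mu(y)$.

A policy is a map $\pi:\mathsf X\to\mathsf A$. Randomization is unnecessary, since replacing a random action by its mean preserves the transitions and does not raise the cost. Put $q=p-\lambda$ and $\theta=1-\alpha$, and let $q_\pi$ be the matrix with rows $q(\cdot|x,\pi(x))$. The unique invariant distribution of $\pi$ is $\mu_\pi=\lambda(I-q_\pi)^{-1}$.

For $\beta\in(0,1)$, define
$$J_\mu(\pi)=(1-\beta)\,\mathbb E^\pi\sum_{t\ge0}\beta^t c(x_t,a_t,\mu),\qquad x_0\sim\mu .$$
For $\beta=1$, let $J_\mu(\pi)$ be the long-run average cost.

**Definition 1.** The exploitability of $\pi$ is $\mathcal E(\pi)=J_{\mu_\pi}(\pi)-\inf_{\pi'}J_{\mu_\pi}(\pi')$. The pair $(\pi,\mu_\pi)$ is a *mean-field equilibrium* if $\mathcal E(\pi)=0$. The policy $\pi$ is an *$\varepsilon$-equilibrium* if $\mathcal E(\pi)\le\varepsilon L$.

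Our results are stated in terms of
$$\kappa=\frac{LK^2}{\rho\alpha^2},\qquad \omega=\frac{1-\beta}{1-\beta\theta},\qquad D=\begin{cases}\kappa^2\omega^2&\text{for the class of monotone games},\\ \kappa\,\omega^2&\text{for the class of potential games}.\end{cases}\tag{1}$$
Note that $0\le\omega\le1$, and that $\omega=0$ for the average cost. Rescaling costs and actions leaves these quantities unchanged. In Sections 3–6 we therefore take $L=K=1$, so that $\rho\alpha^2=1/\kappa$.

## 3. Mean-field equilibrium operator

For $u\in\mathbb R^{\mathsf X}$, consider the single-agent problem with cost $\ell(x,a)+u(x)$. The equation
$$v(x)=u(x)+\min_{a\in\mathsf A}\big\{\ell(x,a)+\beta\langle v,q(\cdot|x,a)\rangle\big\}\tag{2}$$
has a unique solution $v_u$, because its right side is a $\beta\theta$-contraction. Up to an additive constant, (2) is the optimality equation for either criterion. Let $\pi_u(x)$ be the minimizer in (2), and put $\mu_u=\mu_{\pi_u}$.

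Summing the optimality equation along the stationary chain of a policy $\pi$ gives, with $u=g(\mu_\pi)$,
$$\mathcal E(\pi)=\sum_x\mu_\pi(x)\big[u(x)+\ell(x,\pi(x))+\beta q_\pi v_u(x)-v_u(x)\big].\tag{3}$$
Each bracket is at least $\frac\rho2\|\pi(x)-\pi_u(x)\|^2$.

We let the MFE operator act on cost vectors. Let $U=\operatorname{conv}g(\mathcal P(\mathsf X))$, a set of $\|\cdot\|_\infty$-diameter at most $2$, and define
$$H:U\to U,\qquad H(u)=g(\mu_u).$$
By (3), the equilibrium state-measures are exactly the measures $\mu_u$ with $H(u)=u$.

Given $u,u'$, write $\Delta u=u-u'$, $\Delta v=v_u-v_{u'}$, $\Delta\pi=\pi_u-\pi_{u'}$ and $\Delta\mu=\mu_u-\mu_{u'}$. Put $\bar\mu=(\mu_u+\mu_{u'})/2$ and
$$\mathsf d=\mathsf d(u,u')=\frac1\alpha\Big(\sum_x\bar\mu(x)\|\Delta\pi(x)\|^2\Big)^{1/2}.$$

**Lemma 1.** *For all $u,u'$ there is $\nu=\nu_{u,u'}\in\mathcal P(\mathsf X)$ such that*
$$\|\Delta\mu\|_1\le\mathsf d\le\kappa\|\Delta u\|_\infty,\tag{4}$$
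$$\langle f,\Delta\mu\rangle\le2\,\mathsf d\,\|f\|_\nu\quad\text{for all }f,\tag{5}$$
$$\mathsf d^2+\kappa\langle\Delta u,\Delta\mu\rangle\le2\kappa\omega\,\mathsf d\,\|\Delta u\|_\nu,\tag{6}$$
$$\mathsf d\le4\kappa\|\Delta u\|_\nu.\tag{7}$$

**Proof.** By (2), $\Delta v(x)-\Delta u(x)$ lies between $\beta q_{\pi_u}\Delta v(x)$ and $\beta q_{\pi_{u'}}\Delta v(x)$. Hence there is a policy $\tilde\pi$, with $\tilde\pi(x)$ on the segment from $\pi_u(x)$ to $\pi_{u'}(x)$, such that
$$\Delta v=(I-\beta q_{\tilde\pi})^{-1}\Delta u.\tag{8}$$
In particular $\|\Delta v\|_\infty\le\|\Delta u\|_\infty/\alpha$. Strong convexity then gives
$$\|\Delta\pi(x)\|\le\|\Delta v\|_\infty/\rho\le\kappa\alpha\|\Delta u\|_\infty.\tag{9}$$
With $\bar\pi=(\pi_u+\pi_{u'})/2$, the identity $\mu_\pi=\lambda+\mu_\pi q_\pi$ yields
$$\Delta\mu=\bar\mu\,(q_{\pi_u}-q_{\pi_{u'}})(I-q_{\bar\pi})^{-1}.\tag{10}$$
Now (4) follows from (9), (10) and the Cauchy–Schwarz inequality.

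For each $x$, apply Theorem A to the adjoint of the linear part of $a\mapsto p(\cdot|x,a)$. This gives a stochastic matrix $\Gamma$, depending only on $p$, such that
$$|\langle f,p(\cdot|x,a)-p(\cdot|x,b)\rangle|\le\|a-b\|\sqrt{2\,\Gamma f^2(x)}.\tag{11}$$
The matrices $R_1=\alpha(I-q_{\bar\pi})^{-1}$ and $R_2=(1-\beta\theta)(I-\beta q_{\tilde\pi})^{-1}$ are stochastic. Define
$$\nu_1=\bar\mu\Gamma R_1,\qquad\nu_2=\nu_1R_2,\qquad\nu=(\nu_1+\nu_2)/2 .$$
By (10), (11) and the Cauchy–Schwarz and Jensen inequalities, $\langle f,\Delta\mu\rangle\le\sqrt2\,\mathsf d\|f\|_{\nu_1}$. This proves (5). It also gives
$$\langle R_2f,\Delta\mu\rangle\le\sqrt2\,\mathsf d\|f\|_{\nu_2}\le2\,\mathsf d\|f\|_\nu .$$

For (6) we use the argument of Lasry and Lions. Evaluate the minimand of (2) for $u$ at $\pi_{u'}(x)$, and subtract the equation for $u'$. This gives
$$\Delta u(x)+\beta q_{\pi_{u'}}\Delta v(x)-\Delta v(x)\ge\tfrac\rho2\|\Delta\pi(x)\|^2 .$$
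Integrate against $\mu_{u'}$, using $\mu_{u'}q_{\pi_{u'}}=\mu_{u'}-\lambda$, and add the same inequality with $u$ and $u'$ exchanged. The terms containing $\lambda$ cancel, and we obtain
$$\mathsf d^2/\kappa+\langle\Delta u,\Delta\mu\rangle\le(1-\beta)\langle\Delta v,\Delta\mu\rangle=\omega\langle R_2\Delta u,\Delta\mu\rangle .$$
This proves (6). Finally, (7) follows from (5), (6) and $\omega\le1$. ∎

By (4), $H$ is $\kappa$-Lipschitz, so $\kappa<1$ is the contractive regime. We allow any $\kappa$. The next lemma controls the dependence of $\nu_{u,u'}$ on the pair $u,u'$. Define the seminorm
$$|f|_\star=\sup_{u,u'\in U}\|f\|_{\nu_{u,u'}}\le\|f\|_\infty .$$

**Lemma 2.** *(a) If $u,u'$ are within $\|\cdot\|_\infty$-distance $r$ of $u_0$, then*
$$\|f\|_{\nu_{u,u'}}\le\|f\|_{\nu_{u_0,u_0}}+\sqrt{3\kappa r}\,\|f\|_\infty .$$

*(b) There is $\nu_*\in\mathcal P(\mathsf X)$ such that, for every $\epsilon>0$ and every $f$,*
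$$|f|_\star\le\epsilon\|f\|_\infty+C_\epsilon\|f\|_{\nu_*},$$
*where $C_\epsilon$ depends only on $\epsilon,\kappa,\alpha$.*

**Proof.** (a) By (9), the policies $\bar\pi$ and $\tilde\pi$ are uniformly within $\kappa\alpha r$ of $\pi_{u_0}$. By the resolvent identity, each row of $R_1$ and $R_2$ is within $l_1$-distance $\kappa r$ of the corresponding row for the pair $(u_0,u_0)$. The same holds for $\bar\mu$, by (4). Thus $\|\nu_{u,u'}-\nu_{u_0,u_0}\|_1\le3\kappa r$, which gives (a).

(b) Fix $u_0\in U$, and define
$$M=\tfrac12\big(\Gamma+q_{\pi_{u_0}}/\theta\big),\qquad\nu_*=\sum_{t\ge0}2^{-t-1}(\lambda/\alpha)M^t .$$
Let $P$ be either $\Gamma$ or $q_\pi/\theta$, where $\pi$ is uniformly within $2\kappa$ of $\pi_{u_0}$. By (11) and Jensen's inequality, $Ph\le C_1\sqrt{Mh^2}$ pointwise for all $h\ge0$, where $C_1=\sqrt2+4\kappa/\theta$. By induction, any product of $t$ such matrices satisfies $P_1\cdots P_th\le C_1^t\sqrt{M^th^2}$. Therefore
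$$\langle h,(\lambda/\alpha)P_1\cdots P_t\rangle\le C_1^t\,2^{(t+1)/2}\|h\|_{\nu_*}.$$

Expand $\bar\mu$, $R_1$ and $R_2$ in geometric series. By (9), this writes $\nu_{u,u'}$ as a mixture of measures $(\lambda/\alpha)P_1\cdots P_t$ of the above form. For any integer $\tau$, the terms with $t>3\tau+1$ have total weight at most $3\theta^\tau$. Choose $\tau$ with $3\theta^\tau\le\epsilon^2$.

If $\|f\|_\infty=1$, taking $h=f^2$ gives $|f|_\star^2\le\epsilon^2+C_2\|f\|_{\nu_*}$, where $C_2$ depends only on $\epsilon,\kappa,\alpha$. So (b) holds with $C_\epsilon=C_2/(2\epsilon)$. ∎

We now bring in monotonicity. Let $(\gamma_x)$ be independent standard normal variables. The Gaussian width of $W\subset\mathbb R^{\mathsf X}$ in the seminorm $\|\cdot\|_\nu$ is
$$w_\nu(W)=\mathbb E\sup_{f\in W}\sum_x\sqrt{\nu(x)}\,\gamma_xf(x).$$
It is unchanged by translation and by taking the convex hull.

Let $\mathsf B_\nu=\{h\nu:\|h\|_\nu\le1\}$. This symmetric convex set lies in the $l_1$ unit ball and has support function $\|\cdot\|_\nu$. Since support functions add under sums of sets,
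$$\langle f,z\rangle\le a\|f\|_\infty+b\|f\|_\nu\ \text{ for all }f\quad\Longrightarrow\quad \operatorname{dist}_{l_1}(z,b\mathsf B_\nu)\le a.\tag{12}$$

**Lemma 3.** *Let $\nu,\mu_0\in\mathcal P(\mathsf X)$ and $r>0$.*

*(a) The set $g(\mu_0+r\mathsf B_\nu)$ has width $w_\nu\le5r$.*

*(b) In a potential game, the set $\{g(\mu):\mu\in\mathcal P(\mathsf X),\ \langle g(\mu)-g(\mu_0),\mu-\mu_0\rangle\le r^2\}$ has width $w_\nu\le2r$.*

**Proof.** Put $g_0(z)=g(\mu_0+z)-g(\mu_0)$ and $\xi(x)=r\sqrt{\nu(x)}\gamma_x$. Each coordinate of $g_0(\xi)$ is $r\sqrt{\nu(y)}$-Lipschitz in $\gamma_y$. Gaussian integration by parts and the Gaussian Poincaré inequality therefore give
$$\mathbb E\langle g_0(\xi),\xi\rangle\le r^2,\qquad\mathbb E\|g_0(\xi)-\bar g\|_\nu^2\le r^2,\qquad\text{where }\bar g=\mathbb Eg_0(\xi).\tag{13}$$

(a) For $z\in r\mathsf B_\nu$ we have $\langle g_0(z),z\rangle\le r^2$. Monotonicity between $z$ and $\xi$ gives
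$$\langle g_0(z),\xi\rangle+\langle g_0(\xi),z\rangle\le\langle g_0(\xi),\xi\rangle+r^2 .$$
Taking expectations for $z$ and $-z$ shows that $|\langle\bar g,z\rangle|\le2r^2$. Substituting this back, we get
$$\langle g_0(z),\xi\rangle\le\langle g_0(\xi),\xi\rangle+3r^2+r\|g_0(\xi)-\bar g\|_\nu .$$
The right side does not depend on $z$, and its mean is at most $5r^2$ by (13). Dividing by $r$ proves (a).

(b) Write $g_0=\nabla\Phi$, with $\Phi$ convex and $\Phi(0)=0$. Then $\Phi\ge0$, and convexity gives
$$\langle g_0(z),\xi\rangle\le\Phi(\xi)-\Phi(z)+\langle g_0(z),z\rangle\le\langle g_0(\xi),\xi\rangle+\langle g_0(z),z\rangle .$$
The last term is at most $r^2$ on the set in question, so (13) proves (b). ∎

It follows that $H$ is compact at every scale, uniformly in the number of states.

**Lemma 4.** *Let $Z\subset U$ have $\|\cdot\|_\infty$-diameter at most $r$, and let $\eta>0$. Then $\operatorname{conv}H(Z)$ can be partitioned into sets of $|\cdot|_\star$-diameter at most $\eta r$, whose number is bounded in terms of $\eta,\kappa,\alpha$ alone.*

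**Proof.** Fix $u_0\in Z$ and $\epsilon\le1$. By (4), (5), Lemma 2(b) and (12), each $\mu_u$ with $u\in Z$ is within $l_1$-distance $2\kappa\epsilon r$ of $\mu_{u_0}+2\kappa C_\epsilon r\mathsf B_{\nu_*}$. So each $f\in\operatorname{conv}H(Z)$ is within $\|\cdot\|_\infty$-distance $2\kappa\epsilon r$ of a point $\tilde f$ in
$$W=\operatorname{conv}g\big(\mu_{u_0}+2\kappa C_\epsilon r\mathsf B_{\nu_*}\big).$$
By Lemma 3(a) and Theorem B, $W$ splits into at most $\exp(C\kappa^2C_\epsilon^4/\epsilon^2)$ sets of $\|\cdot\|_{\nu_*}$-diameter at most $\epsilon r/C_\epsilon$.

Suppose $\tilde f$ and $\tilde f'$ lie in the same set. We have $\|f-f'\|_\infty\le\kappa r$, and hence $\|\tilde f-\tilde f'\|_\infty\le5\kappa r$. Lemma 2(b) gives
$$|f-f'|_\star\le4\kappa\epsilon r+5\kappa\epsilon r+\epsilon r .$$
Take $\epsilon=\min\{1,\eta/(9\kappa+1)\}$. ∎

## 4. Dimension of the set of equilibria

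The learning algorithm will require a bound for approximate fixed points as well as exact ones. For $s\ge0$, define
$$U_s=\{u\in U:\|H(u)-u\|_\infty\le s\}.$$

**Theorem 5.** *For every $s>0$, the set $U_s$ is a union of at most $C_0(1+s^{-CD})$ sets of $\|\cdot\|_\infty$-diameter at most $C_0s$. In particular, the set of equilibrium state-measures has dimension at most $CD$.*

**Proof.** Define
$$\mathsf e(u,u')=\big(\mathsf d^2+\kappa\langle H(u)-H(u'),\Delta\mu\rangle\big)^{1/2}.$$
By Assumption 1(d) and (4), $\mathsf d\le\mathsf e\le\sqrt{1+\kappa}\,\mathsf d$. Call a set *$r$-small* if $\mathsf e\le r$ for every pair of its points. We will not need a triangle inequality for $\mathsf e$.

For $u,u'\in U_s$, (6) gives $\mathsf e^2\le2\kappa\,\mathsf d\,(\omega\|\Delta u\|_{\nu_{u,u'}}+s)$. Together with (4), this yields
$$\mathsf e\le2\kappa\omega\|\Delta u\|_{\nu_{u,u'}}+2\kappa s,\qquad\|\Delta u\|_\infty\le\mathsf e+2s.\tag{14}$$

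*Step 1: halving.* Let $Z\subset U_s$ be $r$-small, with $s\le r$. Its $\|\cdot\|_\infty$-diameter is at most $3r$. Fix $u_0\in Z$ and put $\nu_0=\nu_{u_0,u_0}$. By Lemma 2(a),
$$\|f\|_{\nu_{u,u'}}\le\|f\|_{\nu_0}+3\sqrt{\kappa r}\,\|f\|_\infty\qquad(u,u'\in Z).\tag{15}$$

We claim that every $u\in Z$ lies within $\|\cdot\|_\infty$-distance $s+6\sqrt\kappa\,r^{3/2}$ of a set $W$ satisfying
$$\kappa\omega\,w_{\nu_0}(W)\le10\sqrt D\,r .$$

In the monotone case, (5), (15) and (12) place $\mu_u$ within $l_1$-distance $6\sqrt\kappa\,r^{3/2}$ of $\mu_{u_0}+2r\mathsf B_{\nu_0}$. Take $W=g(\mu_{u_0}+2r\mathsf B_{\nu_0})$. Its width is at most $10r$ by Lemma 3(a).

In the potential case, take $W=H(Z)$. Since $Z$ is $r$-small, $\langle H(u)-H(u_0),\mu_u-\mu_{u_0}\rangle\le r^2/\kappa$ for all $u\in Z$. So the width is at most $2r/\sqrt\kappa$ by Lemma 3(b). This proves the claim.

By Theorem B, $W$ splits into at most $e^{CD}$ sets of $\|\cdot\|_{\nu_0}$-diameter at most $r/(8\kappa\omega)$. If $\omega=0$, we leave $W$ whole. Assign each $u\in Z$ to the set containing its approximating point. For two points assigned to the same set, (14) and (15) give
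$$\mathsf e\le r/4+C_0(s+r^{3/2}).$$
Hence there are $C_1\ge1$ and $r_1\le1$, depending only on $\kappa$, with the following property. If $C_1s\le r\le r_1$, every $r$-small subset of $U_s$ is a union of at most $e^{CD}$ sets that are $r/2$-small.

*Step 2: the first covering.* Apply Lemma 4 with $Z=U$ and $r=2$. Classify the points $u\in U_s$ by the set that contains $H(u)$. Within a class, $|\Delta u|_\star\le2\eta+2s$, so (7) gives
$$\mathsf e\le8\kappa\sqrt{1+\kappa}\,(\eta+s).$$
Choose $s_0\le r_1/C_1$, depending only on $\kappa$, so that this is at most $r_1$ when $\eta=s_0$ and $s\le s_0$. For such $s$, the set $U_s$ is a union of at most $C_0$ sets that are $r_1$-small.

*Step 3: iteration.* For $s\le s_0$, repeat Step 1 until $r<C_1s$. This takes at most $1+\log_2(1/s)$ rounds. Since $D\le\kappa+\kappa^2$, it produces at most $C_0s^{-CD}$ sets. By (14), each has diameter at most $(C_1+2)s$. For $s>s_0$, the set $U_s$ itself has diameter at most $2\le C_0s$.

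The last assertion follows because $U_0\subset U_s$ and $u\mapsto\mu_u$ is Lipschitz. ∎

## 5. Finite-agent game

Consider $N$ agents, each of whom faces the empirical distribution of all $N$ states in place of $\mu$. As in Anahtarci et al. (2023), a policy uses only the agent's own state. Costs are normalized as in Section 2. Monotonicity makes the approximation error independent of $|\mathsf X|$ here too.

**Proposition 6.** *Let $\pi$ be an $\varepsilon$-equilibrium, and let the initial states be independent with law $\mu_\pi$. If all agents use $\pi$, no agent can gain more than $\varepsilon+10/\sqrt N$ by deviating.*

**Proof.** Let $\hat\mu$ be the empirical distribution of independent samples $x_1,\dots,x_N$ from $\mu=\mu_\pi$. Let $\hat\mu'$ be obtained by resampling $x_1$. The stability argument of Bousquet and Elisseeff (2002) gives
$$\mathbb E\langle g(\hat\mu),\hat\mu-\mu\rangle=\mathbb E\big[g(x_1,\hat\mu)-g(x_1,\hat\mu')\big]\le2/N .$$
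Monotonicity between $\hat\mu$ and $\mu+z$ then gives $\langle\mathbb Eg(\hat\mu)-g(\mu),z\rangle\le2/N+\|z\|_1^2$ for every $z$. Taking $z=\pm\sqrt{2/N}\,\delta_x$ yields
$$\|\mathbb Eg(\hat\mu)-g(\mu)\|_\infty\le2\sqrt{2/N}.$$

Whatever policy one agent uses, the other states at each time have law $\mu$ and are independent of each other and of that agent. The agent's own state changes the empirical distribution by at most $2/N$. So the agent's cost differs from $J_\mu$ by at most $2\sqrt{2/N}+2/N\le5/\sqrt N$. Applying this to $\pi$ and to the deviation proves the result. ∎

## 6. Learning algorithm

A simulator call at $(x,a,\mu)$ returns $c(x,a,\mu)$ and an independent sample from $p(\cdot|x,a)$. The learner knows $\mathsf A$, $\ell$, the constants of Assumption 1, and a bound $c_{\mathbf m}$ on $|c|/L$ over $\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)$. It knows neither $p$ nor $g$. Evaluating $g(\mu)$ takes $|\mathsf X|$ calls.

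We first describe the search for a given kernel, and then replace the kernel by an estimate. Each round looks for an average of observed cost vectors whose response lies near the state-measures where those vectors were observed.

> **Algorithm 1.** Input: an accuracy $h\in(0,1)$ and an integer $m$.
>
> Choose any $\mu_1\in\mathcal P(\mathsf X)$ and evaluate $g_1=g(\mu_1)$. For $k=2,3,\dots$:
>
> 1. Find indices $j_1,\dots,j_m<k$, not necessarily distinct, such that
> $$u_k=\frac1m\sum_{i=1}^mg_{j_i},\qquad\mu_k=\mu_{u_k},\qquad r_k=\min_{j<k}\|\mu_k-\mu_j\|_1$$
> satisfy $\max_i\|\mu_k-\mu_{j_i}\|_1\le3\max\{r_k,h\}$.
> 2. If $r_k\le h$, return $\pi_{u_k}$. Otherwise evaluate $g_k=g(\mu_k)$.

Step 1 makes no simulator calls. Its acceptance condition implies
$$\|u_k-H(u_k)\|_\infty\le3\max\{r_k,h\}.\tag{16}$$

**Lemma 7.** *There is $m$, depending only on $\kappa$ and $\alpha$, for which Step 1 always has a solution.*

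**Proof.** Let $r(\mu)=\min_{j<k}\|\mu-\mu_j\|_1$. Let $\hat g(\mu)$ be the average of the $g_j$, $j<k$, with weights proportional to $(r(\mu)+h-\|\mu-\mu_j\|_1)_+$. The map $\mu\mapsto\mu_{\hat g(\mu)}$ is continuous, so it has a fixed point $\mu^\circ$ by Brouwer's theorem.

Put $t=\max\{r(\mu^\circ),h\}$ and $u^\circ=\hat g(\mu^\circ)$. Every index of positive weight satisfies $\|\mu_j-\mu^\circ\|_1\le2t$, and hence $\|g_j-u^\circ\|_\infty\le4t$.

We use Maurey's sampling argument (Pisier, 1981). Draw $m$ indices independently according to the weights, and let $u$ be the average of the corresponding $g_j$. Then $\mathbb E\|u-u^\circ\|_{\nu_*}^2\le16t^2/m$. By (4), (7) and Lemma 2(b), some draw satisfies
$$\|\mu_u-\mu^\circ\|_1\le16\kappa t\,(\epsilon+C_\epsilon/\sqrt m).$$
This is at most $t/4$ for $\epsilon=1/(128\kappa)$ and $m=\lceil(128\kappa C_\epsilon)^2\rceil$. For that draw, $\max_i\|\mu_u-\mu_{j_i}\|_1\le9t/4$ and $\max\{r(\mu_u),h\}\ge3t/4$, as required. ∎

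**Theorem 8.** *With this $m$, Algorithm 1 stops after at most $C_0h^{-CD}\log(2/h)$ evaluations of $g$.*

**Proof.** For $r\in\{h,2h,4h,\dots\}$ with $r<2$, let $I_r=\{k\ge2:r<r_k\le2r\}$. It suffices to prove $|I_r|\le C_0h^{-CD}$.

The measures $\mu_k$, $k\in I_r$, are more than $r$ apart, and $u_k\in U_{6r}$ by (16). By Theorem 5 and (4), $I_r$ splits into at most $C_0h^{-CD}$ groups, in each of which the $\mu_k$ have diameter at most $C_0r$. We show that each group has at most $C_0$ members.

Fix a group, and let $J$ consist of all indices used in Step 1 by its members. Each $\mu_j$, $j\in J$, is within $6r$ of a member. So these measures have diameter at most $\bar r=C_0r$, for a larger $C_0$.

Let $j_0=\min J$. Every other $j\in J$ has $h<r_j\le\|\mu_j-\mu_{j_0}\|_1\le\bar r$, so $\|u_j-g_j\|_\infty\le3\bar r$ by (16). Thus $Z=\{u_j:j\in J,\ j\ne j_0\}$ has diameter at most $7\bar r$. If $Z$ is empty, the group has only one member. Otherwise each member can be written as
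$$u_k=(1-t_k)f_k+t_kg_{j_0},\qquad f_k\in\operatorname{conv}H(Z),\quad t_k\in[0,1],$$
and $\|f_k-g_{j_0}\|_\infty\le\bar r$.

Take $\eta=r/(32\kappa\bar r)$, which depends only on $\kappa$ and $\alpha$. Classify the members by $\lfloor t_k/\eta\rfloor$ and by the set from Lemma 4 that contains $f_k$. There are at most $C_0$ classes. Two members of one class satisfy $|u_k-u_{k'}|_\star\le8\eta\bar r$. By (4) and (7), $\|\mu_k-\mu_{k'}\|_1\le r$, so $k=k'$. ∎

**Corollary 9.** *For any $\varepsilon,\delta\in(0,1)$, an $\varepsilon$-equilibrium can be learned with probability at least $1-\delta$ using at most*
$$C_0|\mathsf X|\,\varepsilon^{-CD}\log\frac2\varepsilon\;+\;C_0(1+c_{\mathbf m})^2\,\frac{|\mathsf X|\,d^3\big(|\mathsf X|+\log(d/\delta)\big)}{\varepsilon^2}$$
*simulator calls. This holds for every $\beta\in(0,1]$.*

**Proof.** Put $\eta=\alpha\varepsilon/(4(1+c_{\mathbf m}))$ and $t=\eta/(2d+2)$. Let $a_0,\dots,a_d$ be the vertices of a simplex of largest volume in $\mathsf A$. Every action then has barycentric coordinates in $[-1,1]$.

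Draw $n$ transitions at each pair $(x,a_i)$. By Hoeffding's inequality and a union bound over sign vectors, each empirical distribution has $l_1$-error above $t$ with probability at most $2^{|\mathsf X|}e^{-nt^2/2}$. The second term of the stated bound allows $n$ to be large enough that all errors are at most $t$ with probability $1-\delta$.

On this event, choose any kernel $\hat p$ that satisfies Assumption 1(a),(b) with the given constants and is within $t$ of all the empirical distributions. The true kernel is one candidate. Since both kernels are affine, $\|\hat p(\cdot|x,a)-p(\cdot|x,a)\|_1\le\eta$ for all $x,a$.

Run Algorithm 1 for the game $(\hat p,\ell,g)$ with $h=\varepsilon/12$. Theorem 8 gives the first term of the bound. The output $\pi$ is optimal for the kernel $\hat p$ and a cost vector $u$ within $3h$ of $g(\hat\mu_\pi)$, where $\hat\mu_\pi$ is invariant under $\hat p$.

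By minorization, for any policy and initial law, the state distributions under $p$ and $\hat p$ differ by at most $\eta/\alpha$ at all times. The same holds for the invariant distributions. So the cost of any policy under $(\hat p,u)$ differs from its cost under $(p,g(\mu_\pi))$ by at most
$$3h+(1+c_{\mathbf m})\eta/\alpha=\varepsilon/2 .$$
Hence $\mathcal E(\pi)\le\varepsilon$. ∎

**Remark 1.** Step 1 can be carried out by enumeration. A run with $k$ evaluations then solves at most $k^m$ single-agent problems. For fixed $\kappa$ and $\alpha$, this number is polynomial in $1/\varepsilon$ and independent of $|\mathsf X|$ and $d$.

## 7. Examples attaining the bounds

The examples use the difference between reaching a state now and reaching it one step later. Under discounting, this difference can affect the agent's cost without affecting the state's invariant mass, or conversely.

**Theorem 10.** *Fix $\kappa$, $\alpha\le1/2$, $\beta$ with $0<\omega\le2/3$, a state space $\mathsf X$, and either the monotone or the potential class. Suppose that $D_*=\min\{D,|\mathsf X|\}\ge C$. Then there is an integer $k\ge\max\{2,D_*/C\}$ for which the following hold with $\mathsf A=[-1,1]$.*

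*(a) Some game in the class has a $k$-dimensional set of equilibrium state-measures.*

*(b) Any randomized algorithm that returns an $\varepsilon$-equilibrium with probability at least $2/3$ on every game in the class needs $\Omega(\varepsilon^{-(k-1)/4})$ simulator calls as $\varepsilon\to0$. This remains true if $p$ is known and $|c|\le3L$.*

**Proof.** It suffices to treat $\alpha=1/2$. Indeed, put $\beta'=2\alpha\beta/(1-\beta+2\alpha\beta)$, and let $p$ have minorization mass $1/2$. The lazy kernel $(1-2\alpha)\delta_x+2\alpha p(\cdot|x,a)$ has minorization mass $\alpha$. At discount $\beta$, it has the same invariant distributions, normalized costs, $\kappa$ and $\omega$ as $p$ has at discount $\beta'$.

So let $\alpha=1/2$. Then $\beta\ge1/2$, and $\sigma=(1-\beta)/2$ satisfies $\sigma\ge\omega/4$.

*Step 1: the dynamics.* Let $n$ be the largest power of two with $n\le2^{-26}D$ and $5n+1\le|\mathsf X|$. We use an idle state $0$ and states $x_i,y_i,y_i',z_i,z_i'$ for $i\le n$. With probability $1/2$, the next state is uniform on $\{x_1,\dots,x_n\}$. Otherwise the agent moves as follows.

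- From $x_i$, it moves to $y_i,y_i',z_i,z_i'$ with respective probabilities $(1+b_ja)/8$, $j=1,\dots,4$, and to $0$ with the remaining probability.
- From $y_i'$ it moves to $y_i$, and from $z_i'$ to $z_i$.
- From any other state it moves to $0$.

Here $|b_j|\le1$, so we may take $K=1/2$. With $\ell(x,a)=a^2/2$, we have $\kappa=L$.

Introduce the coordinates $Y_i=32n\mu(y_i)-3/2$ and $Z_i=32n\mu(z_i)-3/2$. Given a map $G=(G_Y,G_Z)$ on $\mathbb R^{2n}$, let $g$ equal $G(Y,Z)$ on the states $y_i,z_i$ and zero elsewhere. If $G$ is monotone, or the gradient of a convex function, then so is $g$. The Lipschitz constant of $g$ is at most $32n$ times the supremum of the absolute partial derivatives of $G$.

For a policy $\pi$, write $a=(\pi(x_i))_{i\le n}$. Its invariant distribution satisfies
$$\mu_\pi(x_i)=\frac1{2n},\qquad Y=(b_1+b_2/2)\,a,\qquad Z=(b_3+b_4/2)\,a .$$
For $u=g(\mu_\pi)$, equation (2) gives $v(0)=0$, $v(y_i)=u(y_i)$ and $v(y_i')=\beta u(y_i)/2$, and likewise for $z_i,z_i'$. So the derivative of the minimand at $x_i$, evaluated at $a_i$, is
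$$T_i(a)=a_i+\frac\beta{16}\big[(b_1+\beta b_2/2)u(y_i)+(b_3+\beta b_4/2)u(z_i)\big].$$

Take $(b_1,b_2)=(1/2,-1)$. Take $(b_3,b_4)=(-\beta/2,1)$ in the potential case and $(1,0)$ in the monotone case. Then $Y=0$, $Z=\zeta a$, and
$$T(a)=a+\frac\beta{16}\big[\sigma G_Y(0,\zeta a)+\zeta'G_Z(0,\zeta a)\big],\tag{17}$$
where $(\zeta,\zeta')=(\sigma,0)$ in the potential case and $(1,1)$ in the monotone case. By (3),
$$2n\,\mathcal E(\pi)\ge\max_{b\in[-1,1]^n}\Big\{\langle T(a),a-b\rangle-\tfrac12\|a-b\|^2\Big\},\tag{18}$$
with equality if $\pi$ vanishes away from the states $x_i$.

*Step 2: a flat set of equilibria.* In the potential case, let $Q=I$ and
$$G^0=\frac{16}{\beta\sigma^2}\,(Y-Z,\;Z-Y).$$
This is the gradient of a convex quadratic. The corresponding $g$ has Lipschitz constant at most $2^{14}n/\omega^2$.

In the monotone case, let $Q$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, has trace zero, and has entries $\pm n^{-1/2}$. Let
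$$G^0=\frac{16}{\beta\sigma}\,(-QZ,\;QY).$$
This map is skew-symmetric, hence monotone. The corresponding $g$ has Lipschitz constant at most $2^{12}\sqrt n/\omega$.

In both cases the Lipschitz constant is at most $\kappa/2$, and (17) gives $T(a)=(I-Q)a$. The subspace $E=\ker(I-Q)$ has dimension $k=n$ or $k=n/2$. By (18), the equilibria correspond exactly to $a\in E\cap[-1,1]^n$. The map $a\mapsto\mu_\pi$ is affine and injective, which proves (a).

*Step 3: inserting a vector field.* Let $F:\mathbb R^n\to E$ be smooth. Suppose that $F$ and its first two derivatives are bounded in terms of $n$. For $\Lambda$ large in terms of $n$ and $\beta$, the function
$$\Psi(Y,Z)=\frac\Lambda2\big(\|Y\|^2+\|Z\|^2\big)-\sum_i\sin(Y_i)\,F_i(Z/\zeta)$$
is convex with bounded Hessian. Put
$$G=G^0+\eta\nabla\Psi+\eta\,\frac{\Lambda\zeta'}\sigma(-Z,Y).$$
The last term is skew-symmetric and vanishes in the potential case. Choose $\eta>0$, depending only on $n,\beta,\kappa$, so that $g$ is $\kappa$-Lipschitz and $\eta\|F\|\le1$ everywhere.

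The resulting game belongs to the class. Since $\|G(0,0)\|\le1$, it satisfies $|c|\le3L$. With $\eta'=\beta\sigma\eta/16$, equation (17) becomes
$$T(a)=2a_\perp-\eta'F(a),\tag{19}$$
where $a=a_E+a_\perp$ is the orthogonal decomposition along $E$.

*Step 4: a hard vector field.* Identify $E$ isometrically with $\mathbb R^k$. Let $f$ be a function on $\{1,\dots,S\}^k$ as in Theorem C. For $w\in\mathbb Z^k$, let $\bar w$ be its coordinatewise projection onto this grid, and define, coordinatewise,
$$\hat f(w)=\operatorname{sign}\big(\bar w+f(\bar w)-w\big).$$
Then $\hat f$ extends $f$ and has no new zeros. Moreover, $\hat f_i(w)=-1$ if $w_i>S$, and $\hat f_i(w)=1$ if $w_i<1$. By the two conditions on $f$, no coordinate of $\hat f$ takes opposite signs at points whose $\|\cdot\|_\infty$-distance is at most $1$.

Let $\varphi\ge0$ be smooth and compactly supported in $(-1,1)^k$, with integer translates that sum to one. Define
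$$F(a)=S^{-2}\sum_{w\in\mathbb Z^k}\varphi(\xi-w)\hat f(w),\qquad\xi=12k^{3/2}S\,a_E .$$
The bounds required in Step 3 hold uniformly in $S$ and $f$. Call $w$ *active* if $\|\xi-w\|_\infty<1$. At most $2^k$ points are active, so a simulator call can be answered with $2^k$ evaluations of $f$. The field has two further properties.

(i) If no active point is a zero of $f$, then $\|F(a)\|\ge S^{-2}/\sqrt k$. Indeed, there is no cancellation in any coordinate of the sum.

(ii) If $\|a_E\|\ge1/4$, then $\langle F(a),a\rangle\le-S^{-2}/(12k^{3/2})$. To see this, note that $\|\xi\|_\infty\ge3kS$. For active $w$, a coordinate with $|\xi_i|\ge S+1$ contributes $-|\xi_i|$ to $\langle\hat f(w),\xi\rangle$. Every other coordinate contributes at most $2S$. Hence $\langle\hat f(w),\xi\rangle\le-S$.

Now suppose that no active point is a zero. If $\|a\|\le1/2$, then $\|T(a)\|\le2$, and $b=a-T(a)/4$ is feasible in (18). By (19) and (i),
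$$2n\,\mathcal E(\pi)\ge\|T(a)\|^2/5\ge\eta'^2S^{-4}/(5k).$$
If $\|a\|>1/2$, then $\langle T(a),a\rangle\ge\tau$, where $\tau=\min\{1/8,\ \eta'S^{-2}/(12k^{3/2})\}$. This follows from (ii) when $\|a_E\|\ge1/4$, and from $\|a_\perp\|^2\ge3/16$ otherwise. Taking $b=(1-\tau/n)a$ in (18) gives $2n\,\mathcal E(\pi)\ge\tau^2/(2n)$.

Thus there is $c_1>0$, independent of $S$ and $f$, such that every $c_1S^{-4}$-equilibrium has a zero of $f$ among its active points. That zero is found with $2^k$ further evaluations. Taking $S=\lfloor(c_1/\varepsilon)^{1/4}\rfloor$ and applying Theorem C proves (b). ∎

**Corollary 11.** *Under the hypotheses of Theorem 10, fix $c_{\mathbf m}\ge3$. Let $n(\varepsilon)$ be the minimax number of simulator calls needed to learn an $\varepsilon$-equilibrium with probability $2/3$. For all sufficiently small $\varepsilon$,*
$$\frac1C\min\{D,|\mathsf X|\}\le\frac{\log n(\varepsilon)}{\log(1/\varepsilon)}\le C\min\{D,|\mathsf X|\}.$$

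**Proof.** The lower bound is Theorem 10(b), and the upper bound in terms of $D$ is Corollary 9. The state-measures evaluated by Algorithm 1 are more than $h$ apart, so there are also at most $(1+2/h)^{|\mathsf X|}$ of them. This gives the upper bound in terms of $|\mathsf X|$. ∎

**Remark 2.** Theorem 5 fails without monotonicity, even for the average cost. Take $\beta\in[1/2,1]$ and the dynamics above with $(b_3,b_4)=(1,0)$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^n$ of at least $e^{n/8}$ words with pairwise Hamming distance at least $n/4$. Define
$$\mathcal K=\Big\{\sum_{j\ge1}10^{-j}w_j:\ w_j\in\mathcal C\Big\}.$$
Comparing the first terms at which two expansions differ gives $\|a-a'\|_\infty\le(8/n)\|a-a'\|_1$ on $\mathcal K$. Extend the identity of $\mathcal K$ coordinatewise to a map $\phi$ on $\mathbb R^n$ with the same Lipschitz bound. Put $G_Y=0$ and $G_Z=-16\phi(Z)/\beta$.

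Then $\kappa\le2^{13}$, and by (17) every $a\in\mathcal K$ gives an equilibrium. This game has $5n+1$ states, and its equilibrium set has dimension at least $n/(8\log10)$.

## 8. Conclusion

Under monotonicity, the dimension of the equilibrium set and the exponent of the sample complexity are controlled by the same number $D$. It vanishes for the average cost and is quadratic in small discount rates. It is linear in the interaction strength for potential games and quadratic for general monotone games. We have not determined the best leading constants, or whether a comparable bound holds when the transition probability depends on the population.

## Appendix

We use the following three published results.

**Theorem A** (little Grothendieck theorem; Pisier, 2012, Section 5). *Let $A:\mathbb R^{\mathsf X}\to\mathbb R^d$ be linear, with $\|Af\|\le\|f\|_\infty$ for all $f$. Then there is $\nu\in\mathcal P(\mathsf X)$ such that $\|Af\|^2\le2\|f\|_\nu^2$ for all $f$.*

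**Theorem B** (Sudakov's inequality; Ledoux and Talagrand, 1991, Theorem 3.18). *For $\nu\in\mathcal P(\mathsf X)$ and $t>0$, every bounded set $W\subset\mathbb R^{\mathsf X}$ can be partitioned into at most $\exp(Cw_\nu(W)^2/t^2)$ sets of $\|\cdot\|_\nu$-diameter at most $t$.*

**Theorem C** (Chen and Teng, 2007). *Fix $k\ge2$. Consider functions $f:\{1,\dots,S\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $w+f(w)$ lies in the grid for every $w$, and $\|f(w)-f(w')\|_\infty\le1$ whenever $\|w-w'\|_\infty\le1$. Every such function has a zero. A randomized algorithm that finds one with probability at least $2/3$ needs $\Omega(S^{k-1})$ evaluations in the worst case, as $S\to\infty$.*
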